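# MONOTONE REFINEMENT: A SHORT PROOF OF THE EXPRESSIVITY THEOREM FOR CCMAMBA-K ON COMBINATORIAL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expressivity theorem for CCMamba-K places an idealized network of depth $T$ between $T$ and $3T$ rounds of the combinatorial-complex Weisfeiler–Leman test (1-CCWL). Its original proof first establishes permutation equivariance, and then tracks colours through the architecture in two inductions. We give a shorter, self-contained proof. Reading the formulas of a single layer shows that it lies between one and three applications of a monotone operator. Both bounds then follow from one line of inequalities, with no equivariance lemma, matching of neighbourhoods, or reduction to graph networks. The upper-bound argument also covers the learned gates of the implemented model, and its factor three is optimal.

## 1 INTRODUCTION

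Combinatorial complexes describe graphs, hypergraphs and cell complexes in a common language of ranked cells (Hajij et al., 2022). The distinguishing power of networks on these domains is usually measured against colour refinement. This approach began with graphs (Xu et al., 2019; Morris et al., 2019) and was later extended to complexes (Bodnar et al., 2021; Papillon et al., 2025).

Recently, Anonymous (2026), hereafter *the source paper*, introduced the kernel mixer CCMamba-K. Its Theorem 1 states that $3T$ rounds of 1-CCWL determine the features at depth $T$. Under injectivity assumptions, those features in turn determine the colours at round $T$. As in the classical proofs, each direction has its own induction, whose step handles the layer, the hash and the round number together. Equivariance results are also invoked to make the resulting maps independent of the complex. This suggests a question: *can both bounds be read off a single layer, without reference to colours?*

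This note makes two contributions:

- We prove the whole theorem from a one-layer estimate, $\mathsf R h\preceq h^+\preceq \mathsf R^3h$, and the monotonicity of $\mathsf R$. Sections 3 and 4 contain the entire proof and use no outside result.
- We show that the upper bound survives learned structural gates, and that $3T$ cannot be lowered.

The refinement order and its monotonicity are classical. Our contribution is the shorter derivation, and Appendix A credits its ingredients.

## 2 PRELIMINARIES

**Combinatorial Complexes.** Complexes are finite, and each cell $\sigma$ has a rank $\mathrm{rk}(\sigma)$ and an input feature $x_\sigma$. For $r=\mathrm{rk}(\sigma)\pm1$, let $\mathcal N_r(\sigma)$ be the set of rank-$r$ cells incident to $\sigma$, and put $\mathcal N(\sigma)=\bigsqcup_r\mathcal N_r(\sigma)$. Tuples indexed by $r$ run over the incident ranks, and $\{\!\{\cdot\}\!\}$ denotes a multiset. The *histogram* of a function on a complex is the multiset of its values on the cells.

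**Definition 1 (1-CCWL).** *For injective maps $\mathrm{HASH}_0$ and $\mathrm{HASH}$, set $\ell^{(0)}_\sigma=\mathrm{HASH}_0(\mathrm{rk}(\sigma),x_\sigma)$ and*

$$\ell^{(t+1)}_\sigma=\mathrm{HASH}\Big(\ell^{(t)}_\sigma,\big(\{\!\{\ell^{(t)}_\tau\}\!\}_{\tau\in\mathcal N_r(\sigma)}\big)_r\Big).\tag{1}$$

*The test distinguishes two complexes at round $t$ if their histograms of $\ell^{(t)}$ differ.*

**Definition 2 (Idealized CCMamba-K).** *The initial feature $h^{(0)}_\sigma$ is an injective function of $\ell^{(0)}_\sigma$. A layer sends $h=h^{(t)}$ to $h^+=h^{(t+1)}$ by lifting, kernel mixing and fusion. For a cell of rank $k$, with out-of-range ranks omitted,*

$$X_\sigma=\Big[\,h_\sigma\,\Big\|\sum_{\tau\in\mathcal N_{k-1}(\sigma)}h_\tau\,\Big\|\sum_{\tau\in\mathcal N_{k+1}(\sigma)}h_\tau\Big]W_k,\tag{2}$$

$$Y_\sigma=\sum_{\tau\in\mathcal N(\sigma)}a_{\sigma\tau}\Big[\big\langle\psi(W_QX_\sigma),\psi(W_KX_\tau)\big\rangle\,W_VX_\tau\;\Big\|\;\psi(W_KX_\tau)\Big],\qquad a_{\sigma\tau}\equiv1,\tag{3}$$

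$$h^+_\sigma=\phi_1\Big(h_\sigma,\;Y_\sigma,\;\phi_2\Big(\big(\textstyle\sum_{\tau\in\mathcal N_r(\sigma)}Y_\tau\big)_r\Big)\Big).\tag{4}$$

*The matrices and the maps $\psi,\phi_1,\phi_2$ are arbitrary and may vary between layers. The output at depth $T$ is a function* READOUT *of the histogram of $h^{(T)}$.*

The source paper writes $h_{\mathrm{intra}}$ for $Y$, and $z$ for the second block of $Y$. Since $\phi_1$ is arbitrary, it may ignore $Y_\sigma$ or absorb the residual LayerNorm–FFN block, so our upper bound covers those variants. The source's lower bound concerns the network without that block, whose features it denotes by $\bar h$.

**Assumptions.** We keep the source's numbering. Its assumptions ❷ (unit gates and unnormalized $z$) and ❸ (incidence neighbourhoods, with $Y_\sigma$ available to $\phi_1$) are built into Definition 2. The other two are needed only for the lower bound:

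❶ The map $\mathcal M\mapsto\sum_{X\in\mathcal M}\psi(W_KX)$ is injective on multisets of bounded size, and $X_\sigma$ determines $(\mathrm{rk}(\sigma),h_\sigma)$.

❹ The map $\phi_1$ is injective, and READOUT is injective on multisets of bounded size.

## 3 MONOTONE REFINEMENT ON COMBINATORIAL COMPLEXES

Let $\Omega$ be the disjoint union of the cell sets of all complexes. When an assumption with a size bound is used, we keep only the complexes that respect that bound. Ranks, colours and features are all functions on $\Omega$. A map relating two such functions is therefore independent of the complex by definition.

**Definition 3.** *For functions $f,g$ on $\Omega$, write $f\preceq g$ if $g$ determines $f$, that is, $f=\varphi\circ g$ for some map $\varphi$. This relation is transitive. Write $f\equiv g$ if $f\preceq g\preceq f$. Define*

$$(\mathsf Rf)_\sigma=\Big(\mathrm{rk}(\sigma),\;f_\sigma,\;\{\!\{(\mathrm{rk}(\tau),f_\tau)\}\!\}_{\tau\in\mathcal N(\sigma)}\Big).$$

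**Lemma 1 (Refinement).**

*(a) $f\preceq\mathsf Rf$, and $f\preceq g$ implies $\mathsf Rf\preceq\mathsf Rg$.*

*(b) $\mathrm{rk}\preceq\ell^{(t)}\preceq\ell^{(t+1)}\equiv\mathsf R\ell^{(t)}$ for all $t\ge0$.*

*Proof.* (a) The value $f_\sigma$ is an entry of $(\mathsf Rf)_\sigma$. If $f=\varphi\circ g$, applying $\varphi$ to every $g$-value in $\mathsf Rg$ gives $\mathsf Rf$.

(b) The hashes are injective, so $\mathrm{rk}\preceq\ell^{(0)}\preceq\ell^{(1)}\preceq\cdots$, and $\ell^{(t+1)}$ is equivalent to the argument of HASH in (1). That argument is $\mathsf R\ell^{(t)}$ with the neighbours grouped by rank and the rank tags erased. The colours determine the erased tags. □

## 4 ANALYSIS OF THE CCMAMBA-K LAYER

The layer formulas enter only through the next lemma, which involves no colours and no induction.

**Lemma 2 (One layer).** *Every layer satisfies $h^+\preceq\mathsf R^3h$. Under ❶ and ❹, if $\mathrm{rk}\preceq h$, then also $\mathsf Rh\preceq h^+$.*

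*Proof.* A sum is determined by the multiset of its terms. So (2), (3) and (4) give, respectively,

$$X\preceq\mathsf Rh,\qquad Y\preceq\mathsf RX,\qquad h^+\preceq\mathsf R(h,Y).$$

By Lemma 1(a), $(h,Y)\preceq\mathsf R^2h$, and hence $h^+\preceq\mathsf R^3h$.

By ❹, $h^+_\sigma$ determines $Y_\sigma$ and $h_\sigma$, and therefore $\mathrm{rk}(\sigma)$. By ❶, the second block of $Y_\sigma$ determines $\{\!\{X_\tau\}\!\}_{\tau\in\mathcal N(\sigma)}$, and therefore $\{\!\{(\mathrm{rk}(\tau),h_\tau)\}\!\}_{\tau\in\mathcal N(\sigma)}$. This recovers all three entries of $(\mathsf Rh)_\sigma$. □

**Theorem 1 (Expressivity of CCMamba-K; Anonymous, 2026).** *Consider an idealized CCMamba-K network, and let $T\ge0$.*

*(i) **Upper bound.** There is a map $\Psi_T$, independent of the complex, with $h^{(T)}_\sigma=\Psi_T(\ell^{(3T)}_\sigma)$. Complexes that 1-CCWL does not distinguish receive the same output.*

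*(ii) **Lower bound.** Under ❶–❹, there is a map $D_T$, independent of the complex, with $\ell^{(T)}_\sigma=D_T(h^{(T)}_\sigma)$. Complexes that 1-CCWL distinguishes within $T$ rounds receive different outputs at depth $T$.*

*Thus, under ❶–❹, 1-CCWL distinguishes two complexes exactly when the network does so at some depth.*

*Proof.* Mark by $*$ the relations asserted only under ❶–❹. The existence of $D_T$ and $\Psi_T$ is the statement

$$\ell^{(T)}\overset{*}{\preceq}h^{(T)}\preceq\ell^{(3T)}.\tag{5}$$

It holds for $T=0$ because $h^{(0)}\equiv\ell^{(0)}$. If it holds for $T$, then Lemmas 1 and 2 give

$$\ell^{(T+1)}\equiv\mathsf R\ell^{(T)}\overset{*}{\preceq}\mathsf Rh^{(T)}\overset{*}{\preceq}h^{(T+1)}\preceq\mathsf R^3h^{(T)}\preceq\mathsf R^3\ell^{(3T)}\equiv\ell^{(3T+3)}.\tag{6}$$

The second starred step uses $\mathrm{rk}\preceq\ell^{(T)}\overset{*}{\preceq}h^{(T)}$. No unstarred step depends on a starred one. This proves (5).

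If $f=\varphi\circ g$, then applying $\varphi$ turns equal histograms of $g$ into equal histograms of $f$. So equal histograms of $\ell^{(3T)}$ force equal outputs, which completes (i). Under ❶–❹, equal outputs force equal histograms of $h^{(T)}$. They therefore force equal histograms of $\ell^{(t)}$ for all $t\le T$, since $\ell^{(t)}\preceq\ell^{(T)}\preceq h^{(T)}$. This completes (ii). □

The following supplement is not needed for Theorem 1. It is proved in Appendix B.

**Proposition 1 (Learned gates and sharpness).**

*(a) Theorem 1(i) remains true if, in each layer, $a_{\sigma\tau}$ is any function of $(\mathsf Rh)_\sigma$ and $(\mathsf Rh)_\tau$. This includes the implemented gates in Remark 3 of the source paper.*

*(b) For every $T\ge1$, Theorem 1(i) fails if $3T$ is replaced by $3T-1$.*

## 5 DISCUSSION

The proof shows where the two depths come from. A layer contains three nested neighbourhood sums, which gives $3T$. One of those sums is assumed injective, which gives $T$. Nothing restricts the dimension of the complex.

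Lemma 4 of the source paper might seem to offer a shorter route, because it asserts that a whole layer depends only on immediate neighbours. Proposition 1(b) with $T=1$ shows that this lemma is false as stated. The source's proof of Theorem 1 does not use it and is unaffected.

As in the original theorem, the lower bound is conditional on injectivity. We make no claim that a trained network satisfies ❶ or ❹.

## A RELATED WORK

**Colour refinement and message passing.** The principle behind Theorem 1 is due to Xu et al. (2019) and Morris et al. (2019): aggregation never exceeds refinement, and injective aggregation matches it. Grohe (2021) gives a concise account. Monotonicity is a standard tool in partition refinement; see, for example, Berkholz et al. (2015). Apart from the rank tags, $\mathsf R$ is the familiar hash-free refinement step, as used by Bravo et al. (2024).

**Counting rounds.** Geerts et al. (2020) compare networks up to a linear factor in depth. They also observe that degrees become available after one round, which we use in Proposition 1(a). Bounding the number of rounds by the nesting depth of sums is an idea of Geerts & Reutter (2022).

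**Refinement on complexes.** Bodnar et al. (2021) order colourings across all complexes at once and pass from that order to histograms. We borrow both devices. Papillon et al. (2025) identify CCWL with refinement on an augmented Hasse graph. The closest result in form is the "round sandwich" of Baris (2026, Theorem 4.1), which places $t$ rounds of a four-channel test between $t$ and $2t$ rounds of Hasse refinement. It concerns a different update rule and is proved by two inductions that decode the hashes. Baris also uses an impulse on a path to prove a depth bound sharp, as we do in Proposition 1(b).

**Distinction from existing proofs.** The only earlier proof of Theorem 1 that we know is the source's. The three-stage count and the decoding of $z$ in Lemma 2 come from it. That proof invokes the source's equivariance Lemmas 1 and 3, and through the latter its Proposition 2. Working on $\Omega$ makes all three unnecessary. It also passes colours through the layer inside each of two inductions. Here the layer is compared only with its own input, and both induction steps reduce to line (6).

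Another route would be to pass to the Hasse graph, rewrite the network as message passing, and quote the two graph theorems. A self-contained version would need that translation as well as both classical inductions. The usual upper-bound induction also matches neighbours by a bijection, as in Geerts et al. (2020). Here the one-sentence monotonicity argument of Lemma 1(a) serves for both directions.

## B THEORETICAL PROOF OF THE SUPPLEMENT

*Proof of Proposition 1.* (a) Since $X\preceq\mathsf Rh$, each summand in (3) is a function of $(\mathsf Rh)_\sigma$ and $(\mathsf Rh)_\tau$. Hence $Y\preceq\mathsf R^2h$, which is the only property of $Y$ used for the upper bound.

The implemented gates read the two ranks, the feature $h_\sigma$, the incidence weight (equal to $1$), and the degrees $|\mathcal N_{\mathrm{rk}(\tau)}(\sigma)|$ and $|\mathcal N_{\mathrm{rk}(\sigma)}(\tau)|$. All of these are determined by $(\mathsf Rh)_\sigma$ and $(\mathsf Rh)_\tau$.

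(b) Take a path with $3T$ edges, and list its cells in order as $\sigma_0,\dots,\sigma_{6T}$, alternating vertices and edges. Let $A_{ij}=1$ if $|i-j|=1$, and $A_{ij}=0$ otherwise. Use scalar inputs and $h^{(0)}=(\mathrm{rk},x)$. On a feature $h=(\mathrm{rk},y)$, choose the layer as follows.

▶ *Lifting.* Let $W_k$ add the second coordinates of the neighbour sums, so that $X=Ay$.

▶ *Kernel mixing.* Take $\psi\equiv1$ and $W_V=1$, so that the first block of $Y$ is $A^2y$.

▶ *Fusion.* Let $\phi_2$ add the first blocks of its arguments, and let $\phi_1$ replace $y$ by the result. Then $h^+=(\mathrm{rk},A^3y)$.

Thus $h^{(T)}=(\mathrm{rk},A^{3T}x)$. Compare the input $x=0$ with the indicator function of $\sigma_{3T}$. There is exactly one walk of length $3T$ from $\sigma_0$ to $\sigma_{3T}$, so $h^{(T)}_{\sigma_0}$ equals $(0,0)$ for the first input and $(0,1)$ for the second.

On the other hand, (1) and induction on $t$ show that both inputs give the same colour $\ell^{(t)}_{\sigma_i}$ whenever $i+t<3T$. Hence $\ell^{(3T-1)}_{\sigma_0}$ does not determine $h^{(T)}_{\sigma_0}$. □
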